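# Exponential Lower Bounds for Information-Directed Sampling in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A small causal graph can support exponentially many interventions, and a causal bandit algorithm should pay only for the size of the graph. Elahi, Kocaoglu and Ghasemi recently proposed an Information-Directed Sampling (IDS) algorithm for causal bandits with non-manipulable variables. For $K$ interventions, $m$ contexts and $T$ rounds, their analysis bounds the Bayesian regret of its exact version by $\sqrt{mKT\log(K)/2}$, and they leave mechanism-dependent bounds open. We show that the algorithm admits no $\sqrt T$ bound polynomial in the size of the model. On a graph with one context variable, $O(\log K)$ binary variables and in-degree two, there are independent Dirichlet priors under which its regret is $\Omega(\min\{T,\sqrt{mKT\log K}\})$. Thompson Sampling has regret $O(\log K\sqrt{mT\log T})$ on the same instances. The gap persists if IDS seeks information about all the mechanisms but counts only the reward as evidence. It also persists if IDS counts every variable as evidence and seeks information about the entire reward function, to any prescribed precision. Making both changes, all mechanisms and all variables, removes the gap. The proof constructs a linear-size lock whose key stays hidden even when every wire of a failed attempt is observed.

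## 1 Introduction

A bandit learner has to decide how much reward to give up in exchange for information. Information-Directed Sampling makes this exchange explicit by minimizing the ratio of squared expected regret to information gain (Russo and Van Roy, 2016, 2018). The designer chooses which quantity the information is about and which observation it comes from. Several learning targets have been studied (Arumugam and Van Roy, 2021; Hao and Lattimore, 2022).

In a causal bandit, actions are interventions on a causal graph, and the learner sees the other variables along with the reward (Lattimore et al., 2016). Lee and Bareinboim (2019) determine which interventions can be optimal when some variables cannot be manipulated. There may be exponentially many, even when the conditional probability tables (CPTs) are small. Lu et al. (2020) obtain regret bounds that avoid this count, provided the effect of each intervention on the parents of the reward is known.

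Elahi et al. (2026) treat all CPTs as unknown and give their rows independent Dirichlet priors. Their IDS algorithm updates the posterior with every observed variable, but scores an action by what its reward reveals about the optimal action. They justify the factor $K$ in their bounds with the graph $X\to Y$, where $X$ takes $K$ values. That graph has $K$ table rows and is hard for every algorithm. It leaves open whether their algorithm benefits from small mechanisms.

The closest published lower bounds we know are those of Hao, Lattimore and Qin (2022). They show that IDS applied context by context can overlook information that would be useful in other contexts. Our bounds already hold with a single context, where their remedy has no effect. It is also well known that an experiment can be useful while having no one-step information value; Kriz et al. (2026) give a recent example. The difficulty here is to sustain that effect for exponentially many rounds when all parameters are independent and all variables are observed.

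We do so with tools from cryptography. Our graph contains a Feistel network (Luby and Rackoff, 1988) whose round functions follow the linear-size hashing construction of Ishai et al. (2008), built on the codes of Spielman (1996). The paper makes three contributions.

- We prove that the oracle IDS bound of Elahi et al. is tight up to an absolute constant on graphs with $O(\log K)$ variables and in-degree two, within their own family of priors.
- We extend the exponential lower bound to information gains that use only the reward, and to gains that concern only the reward function. We then compare six combinations of target and observation, of which exactly one escapes.
- We show that for $mK$ rounds the form of the trade-off is irrelevant. With these gains, every rule that prefers less regret and more information has linear regret.

## 2 Preliminaries

We use the model of Elahi et al. (2026). The causal graph is known and has no latent confounders. The context $C$ is a root with $m$ values, and $m=1$ is the non-contextual case. All other variables, including the reward $Y$, are binary. The action set $\mathcal A$ consists of all assignments to possibly optimal minimal intervention sets (POMISs), and $K=|\mathcal A|$.

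The parameter $\theta$ lists the CPT rows. By a *Dirichlet prior* we mean that the rows are independent and each has a Dirichlet law with positive hyperparameters. Let
$$\mu(a,c)=\mathbb E[Y\mid do(a),C=c,\theta],$$
and let $\Pi^\star(c)$ maximize $\mu(\cdot,c)$.

In round $t$ the learner sees $C_t$, chooses an action $a$, and observes the vector $\mathbf V_a$ of all non-intervened variables. This vector includes the reward $Y_a$. A *history* consists of the past rounds and the current context, and the subscript $t$ denotes conditioning on it. The instantaneous and cumulative Bayesian regrets are
$$\Delta_t(a)=\mathbb E_t\big[\mu(\Pi^\star(C_t),C_t)-\mu(a,C_t)\big],\qquad \mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Delta_t(A_t).$$

Given a nonnegative gain $g_t(a)$, extend $\Delta_t$ and $g_t$ linearly to distributions $\pi$ on $\mathcal A$. *IDS with gain $g$* samples from any minimizer of $\Delta_t(\pi)^2/g_t(\pi)$, where $0/0=0$ and $x/0=\infty$ for $x>0$. Logarithms are natural.

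## 3 Information Gains for Causal Bandits

Fix an integer $q\ge1$, which may depend on $K$, $m$ and $T$. Let $\mu^{[q]}$ be the whole table $\mu(\cdot,\cdot)$ with each entry rounded to the nearest multiple of $2^{-q}$. Define
$$
\begin{aligned}
g^{\rm var}_t(a)&=2\operatorname{Var}_t\big(\mathbb E_t[Y_a\mid \Pi^\star(C_t)]\big), &\qquad g^{\rm I}_t(a)&=I_t(\theta;Y_a),\\
g^{\rm II}_t(a)&=I_t\big((\Pi^\star,\mu^{[q]});\mathbf V_a\big), & g^{\rm all}_t(a)&=I_t(\theta;\mathbf V_a).
\end{aligned}
$$

**Definition 1 (Types of gain).** A gain $g$ has *type I* (information from rewards) if $g^{\rm var}\le g\le g^{\rm I}$. It has *type II* (information about rewards) if $g^{\rm var}\le g\le g^{\rm II}$.

Elahi et al. use the gain $I_t(\Pi^\star(C_t);Y_a)$, which has both types by Pinsker's inequality and data processing. More generally, suppose a target $\chi$ is a function of $\theta$ that determines $\Pi^\star(C_t)$. Then $I_t(\chi;Y_a)$ has type I. If $\chi$ is also a function of $(\Pi^\star,\mu^{[q]})$, then $I_t(\chi;\mathbf V_a)$ has type II. The target may change from round to round.

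The next proposition supplies the upper bounds for comparison. Part (i) adapts the argument of Hao and Lattimore (2022) for tabular MDPs, and bounds of this kind for factored models go back to Osband and Van Roy (2014). Part (ii) uses the argument of Russo and Van Roy (2016). We claim no novelty for either technique.

**Proposition 1.** *Suppose the rows are independent under the prior. Let the non-context variables have $d$ rows in total, of which at most $d_0$ are compatible with any one context.*

*(i) Thompson Sampling and IDS with gain $g^{\rm all}$ both satisfy $\mathrm{BR}_T\le\sqrt{d_0\,d\,T\log(T+1)}$.*

*(ii) IDS with any gain of type I or II satisfies $\mathrm{BR}_T\le\sqrt{K\,d\,T\log(T+1)}$.*

All proofs are in Appendix A.

## 4 Regret Lower Bounds for Information-Directed Sampling

Our main result shows that the factor $K$ in part (ii) is needed even when $d_0=O(\log K)$.

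**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $n$ and every $m\ge1$, there is a causal graph $\mathcal G_{n,m}$ with $m$ contexts, $O(n)$ further variables, in-degree at most two, and $K=2^{2n+1}$ actions, such that:*

*(a) For every $T$, there is a Dirichlet prior under which IDS with any gain of type I satisfies*
$$\mathrm{BR}_T\ge\kappa\min\Big\{T,\sqrt{mKT\log K}\Big\}.$$

*(b) For every $T\le me^{\sqrt K}$ and every $q$, there is a Dirichlet prior under which IDS with any gain of type II satisfies*
$$\mathrm{BR}_T\ge\kappa\min\Bigg\{T,\sqrt{\frac{mKT\log K}{\log(K+T/m)}}\Bigg\}.$$

*Part (a) also holds for the Monte Carlo algorithm of Elahi et al. (their Algorithm 2) for all sufficiently large sample sizes. Part (b) holds with $\mu$ unrounded if the independent row priors need not be Dirichlet.*

Corollary 2 of Elahi et al. bounds the regret of their oracle algorithm by $\sqrt{KH(\Pi^\star)T/2}$, where $H(\Pi^\star)\le m\log K$. Together with part (a), this determines its worst case at every horizon.

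**Corollary 1.** *The worst-case regret of the oracle IDS algorithm of Elahi et al. over Dirichlet priors on $\mathcal G_{n,m}$ is $\Theta(\min\{T,\sqrt{mKT\log K}\})$. Under every such prior, Thompson Sampling has regret $O(\log K\sqrt{mT\log(T+1)})$.*

Table 1 collects the consequences of these results.

| Learning target | Observation $Y_a$ | Observation $\mathbf V_a$ |
|---|---|---|
| Optimal action $\Pi^\star(C_t)$ | $\Theta(\sqrt{mKT\log K})$ | $\widetilde\Theta(\sqrt{mKT})$ |
| Reward function $(\Pi^\star,\mu^{[q]})$ | $\widetilde\Theta(\sqrt{mKT})$ | $\widetilde\Theta(\sqrt{mKT})$ |
| Mechanisms $\theta$ | $\widetilde\Theta(\sqrt{mKT})$ | $\widetilde O(\sqrt{mT})$ |

*Table 1: Worst-case regret of IDS over Dirichlet priors on $\mathcal G_{n,m}$, for $mK\log K\le T\le me^{\sqrt K}$. Tildes hide powers of $\log K$ and $\log T$.*

The last two entries of the right column differ exponentially, although regret depends on $\theta$ only through $\mu$. On this graph, IDS has to value information about the mechanisms that says almost nothing yet about any mean reward.

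Theorem 1 also limits the information-ratio analysis of Thompson Sampling. Suppose its ratio with respect to $\Pi^\star(C_t)$ were at most $\Gamma^2$ under all Dirichlet priors on $\mathcal G_{n,m}$. Posteriors are again Dirichlet, so oracle IDS would have regret at most $\Gamma\sqrt{mT\log K}$. Hence $\Gamma^2\ge\kappa^2K$, even though Thompson Sampling itself performs well.

Call an action *dominated* if another action has strictly smaller $\Delta_t$ and strictly larger $g_t$.

**Theorem 2.** *Let $T\le mK$ and let $g$ have type I or II. Under the corresponding prior of Theorem 1, every policy that never plays a dominated action has $\mathrm{BR}_T\ge\kappa T$.*

This covers information ratios with other exponents (Lattimore and György, 2021). It also covers additive objectives $\Delta_t-\eta_tg_t$, of the form used by Hao and Lattimore (2022), for any tuning $\eta_t\ge0$.

## 5 A Hard Causal Bandit

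The graph has two kinds of actions. A *lock arm* tries a key in a lock that may guard a high reward. A *probe* tosses a nearly fair coin. The lock is easy to learn from a few attempts, but a first attempt reveals almost nothing about the reward function. The probes supply just enough information to keep IDS from making that attempt.

### 5.1 Switched coins

A *coin* is a node with two parents, the context and a binary *switch*. When the switch is off, the coin outputs $0$. When it is on, the coin outputs a Bernoulli variable whose unknown parameter depends on the context. We then say that the coin is *read*. Every other node will be a root or a Boolean gate with at most two inputs. We suppress the context in the notation for parameters.

### 5.2 The lock

We use the following result of Spielman (1996), with messages padded by zeros if necessary. There is a constant $\delta>0$ such that for every $n$ there is a matrix $G\in\mathbb F_2^{n'\times n}$, with $n'=O(n)$, satisfying two conditions:

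- $Gx$ has at least $\delta n'$ ones for every $x\neq0$.
- The map $x\mapsto Gx$ is computed by $O(n)$ two-input XOR gates.

Reversing the wires of this circuit computes $G^\top$ with $O(n)$ gates, by the transposition principle. Let $G_j\in\mathbb F_2^n$ denote row $j$.

Fix a set $\mathcal P\subseteq[n']^2$ of $O(n)$ pairs that meets every product $I\times J$ with $|I|,|J|\ge\delta n'$. Such a set exists because $\lceil2/\delta^2\rceil n'$ random pairs fail with probability at most $4^{n'}e^{-2n'}<1$. Given independent uniform bits $\ell_{k,j,0},\ell_{k,j,1}$ for $(k,j)\in\mathcal P$, called *labels*, define
$$f(x)=\sum_{(k,j)\in\mathcal P}\ell_{k,j,(Gx)_k}\,G_j\in\mathbb F_2^n .$$
Each label is the parameter of a coin, which is switched on only when that label occurs in the sum. Evaluating $f$ takes $O(n)$ nodes: compute $Gx$, read the selected labels, add them for each $j$, and apply $G^\top$.

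**Lemma 1.** *If $x'\ne x$, then $f(x')$ is uniform conditionally on the labels read in evaluating $f(x)$.*

Take independent copies $f_1,\dots,f_5$. On input $a=(x_0,x_1)\in\mathbb F_2^n\times\mathbb F_2^n$, the lock computes
$$x_{i+1}=x_{i-1}+f_i(x_i),\qquad i=1,\dots,5,$$
and *opens* if $(x_5,x_6)=(0,0)$. The recursion is invertible, so exactly one input $a^\dagger$, the *key*, opens it. Write $M=4^n$, and let $L_a$ be the list of labels read on input $a$. This list determines every wire of the lock.

**Lemma 2 (A failed attempt hides the key).** *For every $a$, we have $\mathbb P(a^\dagger=a)=1/M$. For every value of $L_a$ at which the lock stays closed,*
$$D_{\rm KL}\big(\mathbb P(a^\dagger\in\cdot\mid L_a)\,\big\|\,\mathrm{Unif}\big)\le 3/M.$$

### 5.3 The graph and the reference prior

The manipulable variables are $2n+1$ roots, consisting of a mode bit and two vectors in $\{0,1\}^n$. Besides the lock, the graph contains:

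- a *prize* coin with parameter $b$;
- probe coins with parameters $u_1,\dots,u_n$;
- a fair root bit $F$;
- root bits $R_1,\dots,R_{2n}$ of mean $\lambda$, used only to break ties.

The reward is $Y=S\vee F$, where the signal $S$ depends on the mode.

**Lock arm $(1,a)$.** Run the lock on $a$. If it opens, read the prize coin and let $S$ be its output. Otherwise let $S=0$. All probe coins are off.

**Probe $(0,x,z)$.** All labels and the prize coin are off. Let $j(x)$ be the position of the first one in $x$, with $j(0)=n$. If every $R_i$ is zero, read probe coin $j(x)$ and let $S$ be its output. Otherwise let $i$ be the first index with $R_i=1$. If $i\le n$, read probe coin $i$ and let $S$ indicate that its output equals $z_i$. If $i>n$, let $S$ be coordinate $i-n$ of $x$.

These rules take $O(n)$ gates, and the resulting graph is $\mathcal G_{n,m}$. Each manipulable root reaches $Y$ through non-manipulable nodes. In the projected graph of Lee and Bareinboim (2019), these roots are therefore parents of $Y$, and there are no bidirected edges. They form the only POMIS, so $K=2M$.

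The *reference prior* has exact gates, a uniform context, fair manipulable roots and $\lambda=0$. In each context, the labels are uniform bits, $b\sim\mathrm{Bernoulli}(p)$, and $u_j\sim\mathrm{Beta}(\alpha,\alpha)$. All these parameters are independent. Thus
$$\mu(1,a)=\frac{1+b\,\mathbf 1\{a=a^\dagger\}}2,\qquad \mu(0,x,z)=\frac{1+u_{j(x)}}2. \tag{1}$$

Under this prior we take $\Pi^\star$ to be the following optimal policy $\Pi^\circ$. If $b=1$, it plays the key. If $b=0$, it plays the probe whose coordinates are
$$x_i=\mathbf 1\{i\ge\arg\max\nolimits_ju_j\},\qquad z_i=\mathbf 1\{u_i>1/2\}.$$

### 5.4 Why IDS does not try the lock

**Lemma 3 (Information from lock arms).** *Under the reference prior, suppose only probes have been played in the current context. Then every lock arm satisfies*
$$g_t^{\rm I}\le\frac pM\log2,\qquad g_t^{\rm II}\le\frac pM\Big(4+\log\frac Mp\Big).$$

**Lemma 4 (Information from probes).** *There are absolute constants $\alpha_0$ and $\kappa_1\in(0,1]$ with the following property. Let $T_0$ be an integer, let $\alpha=4T_0/n\ge\alpha_0$, and let $p\le1/2$. Fix the sequence of contexts, a context $c$, and a policy that plays only probes in $c$. Under the reference prior, with probability at least $3/5$, the following hold at all of the first $T_0$ visits to $c$:*

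*(i) Every probe has $|\Delta_t-p/4|\le n/\sqrt{T_0}$, and every lock arm has $\Delta_t\ge1/4-n/\sqrt{T_0}-1/M$.*

*(ii) Some probe has $g_t^{\rm var}>\kappa_1n/T_0$.*

The next lemma turns these estimates into a statement about the decisions of IDS.

**Lemma 5.** *Let $0<p\le1/2$, and let $\gamma,\gamma'>0$ satisfy $4p\gamma'\le\gamma$. Suppose that vectors $\Delta,g\ge0$ satisfy:*

*(T1) Every probe has $p/5<\Delta<2p/5$, and every lock arm has $\Delta>1/5$.*

*(T2) Some probe has $g>\gamma$.*

*(T3) Every lock arm has $g<\gamma'$.*

*Then every minimizer of $\Delta(\pi)^2/g(\pi)$ is supported on probes. If also $\gamma'\le\gamma$, then every lock arm is dominated.*

The three conditions are strict, so they survive the following approximation.

**Lemma 6 (Dirichlet approximation).** *Let $\theta^\circ$ have the reference prior. There are parameters $\theta^{(1)},\theta^{(2)},\dots$ with Dirichlet priors, coupled with $\theta^\circ$, such that $\theta^{(i)}\to\theta^\circ$ in probability. Moreover, with probability tending to one, the pair $(\Pi^\star,\mu^{[q]})$ of $\theta^{(i)}$ equals the pair $(\Pi^\circ,\mu^{[q]})$ of $\theta^\circ$.*

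## 6 Conclusion

A posterior over shared mechanisms does not ensure that IDS exploits them. On sparse binary graphs with independent Dirichlet priors, its regret can be exponential in the number of variables whenever its gain is of type I or II. Scoring actions by what all variables reveal about all mechanisms restores a polynomial bound.

Our priors depend on the horizon and have extreme hyperparameters, obtained by a limiting argument. We make no claim about uniform priors, and the results are consistent with the favourable experiments of Elahi et al. on small graphs. The exact logarithmic factors in Table 1, outside its first entry, are not determined here.

## A Supplementary Material

### A.1 Proof of Proposition 1

The context row stays independent of the other rows and does not affect $\mu$, so we omit it from $\theta$. Fix a history and suppress the current context. Write $\bar\theta=\mathbb E_t\theta$, $v_r=\operatorname{Var}_t\theta_r$ and $A^\star=\Pi^\star(C_t)$. Let $w_r(a)$ be the probability that row $r$ is used under action $a$ and parameter $\bar\theta$.

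The posterior is a product, and outcome probabilities are multilinear in $\theta$. The predictive law of $\mathbf V_a$ is therefore its law under $\bar\theta$. The probability of using row $r$ depends only on rows of earlier nodes. The chain rule and Pinsker's inequality now give
$$g^{\rm all}_t(a)=\sum_rw_r(a)\,\mathbb E_tD_{\rm KL}\big(\mathrm{Ber}(\theta_r)\,\|\,\mathrm{Ber}(\bar\theta_r)\big)\ge2\sum_rw_r(a)v_r .$$

Generate the networks with parameters $\theta$ and $\bar\theta$ from the same uniform variables. Considering the first node at which they disagree shows that
$$|\mu_\theta(a)-\mu_{\bar\theta}(a)|\le\sum_rw_r(a)|\theta_r-\bar\theta_r|.$$
Let $\pi^{\rm TS}$ be the posterior law of $A^\star$. By Cauchy–Schwarz, applied twice, and $w_r^2\le w_r$,
$$\Delta_t(\pi^{\rm TS})=\mathbb E_t[\mu_\theta(A^\star)-\mu_{\bar\theta}(A^\star)]\le\sum_r\sqrt{v_r\,\mathbb E_tw_r(A^\star)}\le\sqrt{\tfrac{d_0}2\,g^{\rm all}_t(\pi^{\rm TS})}.$$
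Writing $p_a=\pi^{\rm TS}(a)$, we also have
$$\Delta_t(\pi^{\rm TS})^2\le K\sum_ap_a^2\big(\mathbb E_t[Y_a\mid A^\star=a]-\mathbb E_tY_a\big)^2\le\tfrac K2\,g_t^{\rm var}(\pi^{\rm TS}).$$

IDS has a ratio no larger than that of $\pi^{\rm TS}$, and gains of either type lie between $g^{\rm var}$ and $g^{\rm all}$. Each policy in the proposition thus satisfies $\Delta_t(\pi_t)^2\le\Psi\,g^{\rm all}_t(\pi_t)$, with $\Psi=d_0/2$ in (i) and $\Psi=K/2$ in (ii).

By the chain rule, $\mathbb E\sum_tg_t^{\rm all}(\pi_t)$ is the mutual information between $\theta$ and the data. The $2d$ counts of zeros and ones produced by the rows are sufficient statistics, so this information is at most $2d\log(T+1)$. Cauchy–Schwarz gives $\mathrm{BR}_T\le\sqrt{2\Psi dT\log(T+1)}$. ∎

### A.2 Proof of Lemma 1

Fix $\phi\in\mathbb F_2^n\setminus\{0\}$. The supports of $G(x+x')$ and $G\phi$ both have size at least $\delta n'$. Hence some $(k,j)\in\mathcal P$ has $(Gx')_k\ne(Gx)_k$ and $\langle\phi,G_j\rangle=1$.

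The label $\ell_{k,j,(Gx')_k}$ is not read at $x$, and it has coefficient one in $\langle\phi,f(x')\rangle$. This bit is therefore conditionally uniform. Every nontrivial character of $f(x')$ has conditional mean zero, which proves the claim. ∎

### A.3 Proof of Lemma 2

By Lemma 1, $f_i(x)$ is uniform for each fixed $x$. Thus $x_5$ is uniform given $f_1,f_2,f_3$, and $x_6$ is uniform given $f_1,\dots,f_4$. The lock opens with probability $1/M$.

Condition on a value of $L_a$ at which it stays closed. This fixes $x_0,\dots,x_6$ and the labels read, and leaves the other labels independent and uniform.

Let $x_0^\dagger,\dots,x_6^\dagger$ be the trajectory of the key, computed backwards from $(0,0)$, and put $e_i=x_i+x_i^\dagger$. Then $(e_5,e_6)\ne(0,0)$ and
$$e_{i-1}=e_{i+1}+f_i(x_i)+f_i(x_i^\dagger).$$
The pair $(x_i^\dagger,x_{i+1}^\dagger)$ depends only on $f_{i+1},\dots,f_5$. By Lemma 1, the transitions $(e_i,e_{i+1})\mapsto(e_{i-1},e_i)$ form a Markov chain. The new coordinate $e_{i-1}$ is uniform if $e_i\ne0$, and equals $e_{i+1}$ if $e_i=0$. After five steps the chain reaches $(e_0,e_1)=a+a^\dagger$.

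The kernel preserves the uniform law, so further steps cannot increase the divergence from uniform. After at most one step, which is deterministic, the first coordinate is nonzero. It therefore suffices to analyse four steps from a state with first coordinate $w_0\ne0$.

Call the new coordinates $w_1,\dots,w_4$, and let $Q=2^n$, so that $M=Q^2$. The variable $w_1$ is uniform, and
$$\mathbb P(w_2=w)=\frac{1-1/Q+\mathbf 1\{w=w_0\}}Q .$$
For $w\ne0$,
$$\mathbb P(w_3=w)=\frac{\mathbb P(w_2\ne0)}Q+\mathbb P(w_1=w,w_2=0)=\frac{1+1/M}Q,$$
and $\mathbb P(w_3=0,w_4=w)=\mathbb P(w_2=w)/Q$. The density of $(w_3,w_4)$ with respect to the uniform law is therefore
$$
\begin{cases}
1+1/M,&w_3\ne0,\\
1-1/Q+\mathbf 1\{w_4=w_0\},&w_3=0,\ w_4\ne0,\\
0,&w_3=w_4=0.
\end{cases}
$$
Its $\chi^2$ divergence from uniform is at most
$$\frac1M\Big(\frac1M+\frac{Q-2}{Q^2}+1+1\Big)\le\frac3M.$$
The claim follows from $D_{\rm KL}\le\chi^2$. ∎

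### A.4 Proof of Lemma 3

Probes read neither the labels nor the prize coin. In the current context these parameters retain their prior law and are independent of the collection $\vartheta$ of all other parameters. We use the inequality
$$I(Z;O)\le\mathbb E\,D_{\rm KL}\big(\mathbb P(Z\in\cdot\mid O)\,\|\,\nu\big),$$
which holds for any fixed law $\nu$.

By (1), a lock arm has mean $1$ with probability $p/M$ and mean $1/2$ otherwise. Taking $Z$ to be its reward, $O=\theta$ and $\nu=\mathrm{Ber}(1/2)$ gives the first bound.

For the second bound, let $\Xi=a^\dagger$ if $b=1$ and $\Xi=\bot$ otherwise. The pair $(\Pi^\circ,\mu)$ is a function of $(\Xi,\vartheta)$. The observation under the arm $(1,a)$ is a function of
$$O=(L_a,\ b\,\mathbf 1\{a=a^\dagger\})$$
and of independent root bits. Since $\vartheta$ is independent of $(\Xi,O)$, we obtain $g_t^{\rm II}\le I(\Xi;O)$.

Take $Z=\Xi$ and $\nu=(1-p)\delta_\bot+p\,\mathrm{Unif}$. There are three cases.

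- If the lock stays closed, then $b$ keeps its prior law and is independent of the key. By Lemma 2 the divergence is at most $3p/M$.
- With probability $p/M$, the lock opens and $b=1$. The divergence is $\log(M/p)$.
- With probability $(1-p)/M$, the lock opens and $b=0$. The divergence is $-\log(1-p)\le p/(1-p)$.

Adding the three contributions proves the bound. ∎

### A.5 Proof of Lemma 4

**Regret.** Let $U=\max_j|u_j-1/2|$. By (1), a probe with index $j$ has
$$\Delta_t=\frac p2\,(1-\mathbb E_tu_j)+\frac{1-p}2\,\mathbb E_t\big[\max\nolimits_iu_i-u_j\big],$$
so $|\Delta_t-p/4|\le\mathbb E_tU$. Comparing a lock arm with a probe of index $1$ shows that its regret is at least
$$\tfrac12(\mathbb E_tu_1-p/M)\ge\tfrac14-\mathbb E_tU-\tfrac1M.$$

Since $\operatorname{Var}u_j\le1/(8\alpha)$, we have $\mathbb EU\le\sqrt{n/(8\alpha)}=n/\sqrt{32T_0}$. The nonnegative martingale $\mathbb E_tU$ therefore exceeds $n/\sqrt{T_0}$ at some time with probability at most $1/\sqrt{32}$. Outside this event, (i) holds.

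**An unresolved coin remains.** Draw in advance an infinite sequence of outputs for each probe coin of context $c$. Call a coin *balanced* if its posterior mean stays within $\alpha^{-1/2}$ of $1/2$ along the whole sequence. The posterior mean is a martingale with variance at most $1/(8\alpha)$. By Doob's inequality, a coin is unbalanced with probability at most $1/8$. By Markov's inequality, fewer than $3n/4$ coins are unbalanced with probability at least $5/6$.

Each probe reads one coin. Before any of the first $T_0$ visits, fewer than $T_0/\alpha=n/4$ coins have been read more than $\alpha$ times. Hence, on the event above, some balanced coin $j$ has been read at most $\alpha$ times. Its posterior is a Beta law with parameter sum in $[2\alpha,3\alpha]$ and mean within $\alpha^{-1/2}$ of $1/2$.

**That coin is informative.** There are absolute constants $\kappa_0>0$ and $\alpha_0$ such that every such law with $\alpha\ge\alpha_0$ satisfies
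$$\operatorname{Cov}(\mathbf 1\{u>1/2\},u)\ge\kappa_0/\sqrt\alpha. \tag{2}$$
To see this, consider any sequence of such laws with $\alpha\to\infty$. By asymptotic normality of Beta laws, $\sqrt\alpha(u-1/2)$ converges along a subsequence to a normal variable $W$ with mean in $[-1,1]$ and variance in $[1/12,1/8]$. Second moments are bounded, so $\sqrt\alpha$ times the covariance converges to $\operatorname{Cov}(\mathbf 1\{W>0\},W)>0$. Thus the scaled covariance cannot tend to zero along any such sequence, which proves (2).

The indicator $\varphi=(1-b)\mathbf 1\{u_j>1/2\}$ is a function of $\Pi^\circ(c)$ and has variance at most $1/4$. By (1), Cauchy–Schwarz, the independence of $b$ and $u_j$, and (2), a probe with index $j$ satisfies
$$g^{\rm var}_t=\tfrac12\operatorname{Var}_t\big(\mathbb E_t[u_j\mid\Pi^\circ(c)]\big)\ge2\operatorname{Cov}_t(\varphi,u_j)^2\ge\frac{2(1-p)^2\kappa_0^2}\alpha\ge\frac{\kappa_0^2n}{8T_0}.$$
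Take $\kappa_1=\min\{1,\kappa_0^2/9\}$. The total failure probability is at most $1/\sqrt{32}+1/6<2/5$. ∎

### A.6 Proof of Lemma 5

Let $\pi^\circ$ minimize the ratio among distributions on probes. Let $\Psi$ be its ratio and $D=\Delta(\pi^\circ)\in(p/5,2p/5)$. By (T1) and (T2),
$$0<\Psi<\frac{4p^2}{25\gamma}\le\frac p{25\gamma'}.$$
The derivative of the ratio at $\pi^\circ$ in the direction of any probe $a$ is nonnegative. Equivalently,
$$\Psi g(a)\le D(2\Delta(a)-D). \tag{3}$$
For a lock arm, (3) holds strictly: its left side is less than $p/25$ by (T3), and its right side exceeds $(p/5)(1/5)$ by (T1).

If $\pi$ gives positive mass to a lock arm, averaging (3) yields
$$\Psi g(\pi)<D(2\Delta(\pi)-D)\le\Delta(\pi)^2.$$
The ratio of $\pi$ then exceeds $\Psi$, so $\pi$ is not a minimizer. If $\gamma'\le\gamma$, the probe in (T2) dominates every lock arm. ∎

### A.7 Proof of Lemma 6

Let $\theta^\lambda$ be $\theta^\circ$ with the mean of each $R_i$ changed to $\lambda>0$. Almost surely, $\Pi^\circ(c)$ is the unique optimal action under $\theta^\lambda$ for all small $\lambda$. If $b=1$, this follows from (1) and continuity.

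If $b=0$, continuity restricts the optimum to probes with $j(x)=\arg\max_ju_j$. Among these probes, the mean is a constant plus a positive combination of the coordinates of $x$ and the terms $z_iu_i+(1-z_i)(1-u_i)$. Its unique maximizer is $\Pi^\circ(c)$.

The rows of $\theta^\lambda$ are independent. The law of each is a Beta law, a point mass, or a Bernoulli law on $\{0,1\}$. A point mass at a probability vector $w$ is the weak limit of $\mathrm{Dir}(\mathbf 1+sw)$ as $s\to\infty$. The law $\mathrm{Bernoulli}(r)$, for $0<r<1$, is the weak limit of $\mathrm{Beta}(sr,s(1-r))$ as $s\to0$.

Coupling row by row gives parameters with Dirichlet priors that converge almost surely to $\theta^\lambda$. A unique optimum is stable under this convergence. A diagonal sequence with $\lambda\to0$ therefore converges to $\theta^\circ$ in probability and satisfies $\mathbb P(\Pi^\star\ne\Pi^\circ)\to0$.

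Finally, each mean in (1) either lies in $\{1/2,1\}$ or has a continuous law. Rounding is almost surely locally constant at these values, so $\mu^{[q]}$ also agrees with probability tending to one. ∎

### A.8 Proof of Theorems 1 and 2

**Step 1: Choice of parameters.** In part (a), let $\Lambda=1$ and $g^+=g^{\rm I}$. In part (b), let $\Lambda=2\log(K+T/m)$ and $g^+=g^{\rm II}$. Set
$$T_0=\max\Big\{\Big\lceil\frac{2T}m\Big\rceil,\Big\lceil\frac{nM}\Lambda\Big\rceil\Big\},\qquad\rho=\frac{nM}{\Lambda T_0}\le1,\qquad\alpha=\frac{4T_0}n,$$
$$p=\frac{\kappa_1}4\sqrt\rho,\qquad\gamma=\frac{\kappa_1n}{T_0},\qquad\gamma'=\frac{\Lambda p}M.$$
Then $p\le1/4$ and $4p\gamma'/\gamma=\kappa_1/4\le1$.

In both parts $\Lambda=O(2^n)$, whereas $M=4^n$. For large $n$, uniformly in $m$ and $T$, we therefore have $\alpha\ge4M/\Lambda\ge\alpha_0$ and
$$p\sqrt{T_0}=\frac{\kappa_1}4\sqrt{nM/\Lambda}>20n. \tag{4}$$

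Since $T_0\le(K+T/m)^2$ and $20n>e^4$, inequality (4) implies
$$4+\log(M/p)<2\log(K+T/m).$$
In both parts, the relevant bound of Lemma 3 is thus strictly less than $\gamma'$.

If $T\le mK$, then $\Lambda\le4n$ and $\lceil2T/m\rceil\le4M$, so $\rho\ge1/16$. In this case
$$\gamma'/\gamma=\frac1{4\sqrt\rho}\le1. \tag{5}$$

**Step 2: Trapping histories.** Call a history at a round $t\le T$ *trapping* if the following hold under the reference prior:

- It has positive marginal likelihood.
- Only probes have been played in its current context.
- Conditions (T1)–(T3) hold, with $g^{\rm var}$ in (T2) and $g^+$ in (T3).

Call a policy *trapped* if it plays a probe at every trapping history. We claim that, under the reference prior, every trapped policy satisfies
$$\mathbb P(\text{the history at round }t\text{ is trapping})\ge3/10,\qquad t\le T. \tag{6}$$

The expected number of earlier visits to $C_t$ is at most $T/m\le T_0/2$. With probability at least $1/2$, round $t$ is therefore among the first $T_0$ visits to its context. Fix a context sequence with this property, and let $c=C_t$.

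Modify the policy by substituting a fixed probe whenever it would play a lock arm in $c$. By Lemmas 3 and 4 and Step 1, with probability at least $3/5$ all visits to $c$ up to round $t$ are trapping under the modified policy. On this event no substitution has occurred, because the original policy is trapped. The two policies then produce the same history, which proves (6).

**Step 3: Passing to a Dirichlet prior.** Take the sequence from Lemma 6. The likelihood $\mathcal L_h(\theta)$ of a history $h$, with the policy's action probabilities omitted, is a polynomial in $\theta$. Hence
$$\mathbb E\mathcal L_h(\theta^{(i)})\to\mathbb E\mathcal L_h(\theta^\circ).$$

At a trapping history the limit is positive. By Bayes' rule, posterior expectations of continuous functions of $\theta$ converge. So does the posterior joint law of the finite-valued variables $(\Pi^\star,\mu^{[q]},\mathbf V_a)$. It follows that $\Delta_t$, $g^{\rm var}_t$ and $g^{\rm II}_t$ converge to their reference values. The same is true of
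$$g^{\rm I}_t(a)=h_2\big(\mathbb E_t\mu(a,C_t)\big)-\mathbb E_th_2\big(\mu(a,C_t)\big),$$
where $h_2$ is the binary entropy.

There are finitely many histories, and (T1)–(T3) are strict. We can therefore fix $i$ so large that these conditions hold under the $i$th prior at every trapping history, and
$$\sum_h\big|\mathbb E\mathcal L_h(\theta^{(i)})-\mathbb E\mathcal L_h(\theta^\circ)\big|\le1/40. \tag{7}$$
This is the prior in the theorems. It depends on the type of gain but not on the particular gain.

**Step 4: The regret bound.** Under this prior, Lemma 5 shows that IDS with any gain between $g^{\rm var}$ and $g^+$ is trapped. If $T\le mK$, then (5) and Lemma 5 show that every policy avoiding dominated actions is also trapped.

The probability of a history is its marginal likelihood times a policy factor in $[0,1]$. By (6) and (7), each round is trapping with probability at least $11/40>1/4$. At a trapping history every action has regret greater than $p/5$, so
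$$\mathrm{BR}_T\ge\frac{pT}{20}=\frac{\kappa_1}{80}\,T\sqrt\rho .$$
Since $T_0\le4\max\{T/m,\,nM/\Lambda\}$, we conclude that
$$\mathrm{BR}_T\ge\frac{\kappa_1}{160}\min\Big\{T,\sqrt{\frac{mnMT}\Lambda}\Big\}.$$
As $nM=\Theta(K\log K)$, this proves parts (a) and (b). Theorem 2 follows from $\rho\ge1/16$.

**Step 5: Monte Carlo IDS.** Keep the prior of part (a) fixed. By Lemmas 3 and 4 of Elahi et al., the Monte Carlo estimates of regret and information gain are consistent, and their confidence radii tend to zero as the sample size grows. The vectors used by their algorithm therefore converge in probability to the exact ones at each of the finitely many trapping histories.

For all large sample sizes, Lemma 5 shows that the algorithm can be coupled with a trapped policy so that they agree for $T$ rounds with probability at least $39/40$. Each round is still trapping with probability at least $1/4$, and the bound of Step 4 applies.

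**Step 6: Unrounded rewards.** Repeat Steps 3 and 4 with the parameters $\theta^\lambda$ of Appendix A.7, letting $\lambda\to0$. Their rows are independent. For every $\lambda\in(0,1)$, probes read no part of the lock, and $(\Pi^\star,\mu)$ is a function of $(\Xi,\vartheta)$. The proof of Lemma 3 therefore gives (T3) directly for the unrounded target. Conditions (T1) and (T2) follow by continuity as before. ∎
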